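\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{proposition}{Proposition}
\newtheorem{dfn}{Definition}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\medskip}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A Limit on Combining Voting Rules:\\
Majority Winners, Condorcet Losers and the No-Show Paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A run-off between the plurality and Borda winners inherits the majority
criterion from one rule and the Condorcet loser criterion from the other.
Neither base rule ever rewards a voter for abstaining. We prove that, with
ten or more candidates, no way of combining the two keeps all three
properties. In fact, no voting rule has all three. This is a no-show paradox
that assumes neither Condorcet consistency, anonymity nor neutrality. We
also determine the size of the conflict up to a constant factor. With $m>25$
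candidates, every rule satisfying participation and the majority criterion
sometimes elects a candidate who gets less than a fraction $25/m$ of the
votes in each of their pairwise elections. Plurality already guarantees
$1/m$.
\end{abstract}

\section{INTRODUCTION}

One of the oldest complaints about elections is that a split vote can hand
victory to the least popular candidate. In the eighteenth century, Borda
illustrated this with 21 voters \cite{borda}. A candidate wins with 8 votes
against 7 and 6, yet would lose by 13 to 8 against either rival alone. The
rule that Borda proposed never elects such a \emph{Condorcet loser}.
However, it can reject the first choice of a majority, which plurality never
does.

Narodytska, Walsh and Xia \cite{nwx} showed how to get the best of both.
Their combinator holds a run-off between the winners of several rules. It
inherits the majority criterion, or the Condorcet loser criterion, from just
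one of them. They also showed that the run-off can destroy properties that
all the base rules share. Is this the fault of the run-off, or the price of
inheritance? For monotonicity of plurality and Borda, it is the fault of the
run-off. We prove that for \emph{participation}, the requirement that nobody
gains by abstaining, it is the price of inheritance.

We give two results, both for rules defined on electorates of varying size.
First, for each $m\ge 10$ we construct a profile with $m$ candidates on
which every rule satisfying participation and the majority criterion elects
a Condorcet loser (Proposition~\ref{p:main}). Second, we show that for large
$m$ such rules cannot even approximate the Condorcet loser criterion. In the
worst case, the winner's best pairwise vote share is below $25/m$
(Proposition~\ref{p:approx}). By this measure, none of them improves on the
guarantee of plurality by more than a constant factor.

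\subsection{RELATED WORK}

Fishburn and Brams \cite{fb} observed the no-show paradox for STV. Moulin
\cite{moulin} proved that participation is incompatible with Condorcet
consistency for four or more candidates, and is compatible with it for
three. Holzman \cite{holzman} studied supermajority versions of Condorcet
consistency. Brandt, Geist and Peters \cite{bgp} reduced the number of
voters in Moulin's theorem to 12. More recently, Holliday \cite{holliday}
proved that Condorcet consistency and the Condorcet loser criterion are
incompatible with resolvability and positive involvement, a weak form of
participation. These impossibility theorems all assume Condorcet consistency
or a variant of it. Ours instead constrains who must win only when more than
half of the voters agree on their first choice. It thus also covers STV,
plurality with run-off and the combination of plurality and Borda. Its
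hypotheses are logically incomparable with those of Moulin and of Holliday.

Among scoring rules, the conflict is well known. Only Borda always avoids
Condorcet losers \cite{fg}. Sanver \cite{sanver} showed that no scoring rule
both elects a candidate ranked first by a majority and rejects one ranked
last by a majority. Participation, however, allows much more than scoring
rules. For instance, Woodall's descending coalition rules \cite{woodall}
satisfy participation and both of Sanver's conditions. We know of no earlier
result that decides whether the Condorcet loser criterion can be achieved
too.

We borrow from \cite{moulin,bgp} the standard method of tracking the
possible winners while votes are added and deleted. Our profiles are built
from Condorcet cycles. The main new step is to drive the winner around such
a cycle with a block of votes that grows only slightly as it moves.

\section{VOTING RULES}

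We fix a set of $m\ge2$ candidates. A \emph{vote} is a strict total order on
them. A \emph{profile} assigns a vote to each of $n\ge1$ voters, drawn from
an infinite pool. A \emph{voting rule} maps every profile to one candidate,
the \emph{winner}. A rule may depend on the names of voters and candidates.
When we describe a profile by counting its votes, our claims hold whoever
casts them. Added votes are cast by new voters. We write $N(x,y)$ for the
number of voters who rank $x$ above $y$.

The following rules elect a candidate of highest score, with ties broken by
a fixed order.

\noindent{\bf $\bullet$ Plurality:} The score of $x$ is the number of votes
that rank $x$ first.

\noindent{\bf $\bullet$ Borda:} The score of $x$ is $\sum_{y\ne x}N(x,y)$.

\noindent{\bf $\bullet$ Maximin:} The score of $x$ is $\min_{y\ne x}N(x,y)$.

\smallskip
We consider four normative properties.

\noindent{\bf $\bullet$ Majority criterion:} A \emph{majority winner} (a
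candidate ranked first in more than half of the votes) is always elected.

\noindent{\bf $\bullet$ Condorcet loser criterion:} A \emph{Condorcet loser}
(a candidate $x$ with $N(x,y)<n/2$ for all $y\neq x$) is never elected.

\noindent{\bf $\bullet$ Participation:} When one vote is added, the winner
either stays the same or changes to a candidate ranked higher in that vote.

\noindent{\bf $\bullet$ Monotonicity:} Raising the winner in a vote, with no
other change, leaves them the winner.

\section{VOTING RULE COMBINATORS}

A \emph{combinator} $\oplus$ is any map that takes two voting rules $X$ and
$Y$ to a voting rule $X\oplus Y$. It \emph{inherits} a property if
$X\oplus Y$ has the property whenever at least one of $X$ and $Y$ does. The
combinator $+$ of \cite{nwx} inherits the majority and Condorcet loser
criteria, but $plurality+Borda$ is not monotonic. We begin with what can be
achieved. None of these facts is new. The rule in part (b) is a variant of
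Black's procedure \cite{black}, and participation in part (c) is due to
Moulin \cite{moulin}.

\begin{proposition}\label{p:possible}
(a) Plurality satisfies participation and the majority criterion. Borda
satisfies participation and the Condorcet loser criterion.

(b) Electing the majority winner if there is one, and otherwise the Borda
winner, is monotonic and satisfies both criteria.

(c) With 3 candidates, maximin satisfies participation and both criteria.
\end{proposition}
\myproof
In (a) and (c), a new vote adds at least as much to the score of a candidate
as to that of any candidate it ranks lower. This gives participation. A
majority winner has the strictly highest plurality and maximin scores. A
Condorcet loser has less than the average Borda score. With 3 candidates, a
Condorcet loser has maximin score below $n/2$, whilst one of the other two
scores at least $n/2$. For (b), raising the winner cannot make anyone else a
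majority winner, and raising the Borda winner keeps them the Borda winner.
\myqed

\section{STRATEGIC ABSTENTION}

We now show that part (c) has no analogue with ten or more candidates. Call
a rule \emph{admissible} if it satisfies participation and the majority
criterion. In this section and the next, winners are those of an arbitrary
fixed admissible rule.

\subsection*{A FIRST OBSERVATION}

A \emph{top segment} of a vote is the set of its first $j$ candidates, for
some $j$. A \emph{bottom segment} is the set of its last $j$ candidates.
Sets are \emph{nested} if they are totally ordered by inclusion.
Participation concerns one voter at a time. The following notion lets us
delete many different votes at once.

\begin{dfn}
Let $x\ne h$ be candidates. A collection of votes \emph{separates $x$ from
$h$} if we can choose a bottom segment of each vote so that the segments are
nested, all contain $x$, and none contains $h$.
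\end{dfn}

Any part of a separating collection is again separating.

\begin{proposition}\label{p:moves}
Let $x$ win the profile $P$, and let $S$ be a set containing $x$.

(a) The winner stays in $S$ if we add votes with top segment $S$, or delete
votes with bottom segment $S$ and leave at least one vote.

(b) If a proper part $R$ of $P$ separates $x$ from $h$, then $h$ does not
win $P\setminus R$. In particular, $h$ is not a majority winner of
$P\setminus R$.
\end{proposition}
\myproof
Adding a vote can only move the winner up that vote. Hence deleting a vote
can only move the winner down it. This gives (a). For (b), delete the votes
of $R$ in increasing order of their segments. By induction, the winner lies
in the segment of each vote both just before and just after its deletion.
\myqed

We use part (a) without further comment.

\subsection*{TEN OR MORE CANDIDATES}

Let $k=m-1\ge3$. The candidates are $a$ and the residues modulo $k$. We
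write $[x,y]$ for the arc $\{x,x+1,\ldots,y\}$, with a round bracket to omit
an endpoint. Thus $(x,x]$ is empty. The \emph{rotation} at $s$ is the order
$s\succ s+1\succ\ldots\succ s-1$ on $\Z_k$. We obtain three kinds of vote by
inserting $a$ into it, and say that each \emph{starts} at $s$.

\noindent{\bf $\bullet$} $A_s$ has $a$ in first place.

\noindent{\bf $\bullet$} $E_s$ has $a$ in second last place.

\noindent{\bf $\bullet$} $U_s^W$, for $W\subseteq\Z_k$ with $|W|\ge2$, has
$a$ immediately above the second lowest member of $W$.

\smallskip
The residues below $h$ in the rotation at $s$ form the arc $(h,s-1]$. These
arcs are nested as $s$ varies. In $U_s^W$, candidate $a$ is below $h$ iff
this arc contains at least two members of $W$. Hence:
\begin{quote}
$(*)$ For a fixed $W$ and residue $h$, the sets of candidates below $h$ in
the votes $U_s^W$ are nested. The same holds for the votes $A_s$.
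\end{quote}

We first show that, among $U$-votes, a small lead in first places is enough
to defeat all other residues.

\begin{proposition}\label{p:pile}
Fix $W$, a residue $z$ and an integer $M\ge0$. Let $Q$ consist of $M+k-1$
copies of $U_z^W$ and at most $M$ copies of each other $U_s^W$. If no vote
of $Q$ ranks $a$ first, then the winner of $Q$ is $z$ or $a$.
\end{proposition}
\myproof
We prove the following claim by induction on $d=1,\ldots,k-1$. The residue
$x=z+d$ does not win any profile that consists of $Q$ and copies of $E_x$,
and in which at most $M+k-1-d$ votes start at $x$. As $Q$ is such a profile
for every $d$, this suffices.

Suppose $x$ wins such a profile, and let $h=x-1$. If $d>1$, add copies of
$E_h$ until $M+k-d$ votes start at $h$. If $d=1$, there are already this
many and we add nothing. The winner is now $h$ or $x$.

The votes that start at neither $h$ nor $x$ belong to $Q$ and rank $h$ above
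$x$. By $(*)$, they separate $x$ from $h$. Among the other votes, $h$ is the
majority winner. So $x$ does not win, by Proposition~\ref{p:moves}(b). For
$d=1$ this is a contradiction. For $d>1$ it shows that $h$ wins. We then
delete the copies of $E_x$ that are not part of $Q$. They rank $h$ last, so
$h$ still wins. This contradicts the claim for $d-1$.
\myqed

We can use this to steer the winner when $A$-votes are present.

\begin{proposition}\label{p:step}
Fix $W$. Let $P$ consist of one or more $A$-votes and at most $M$ copies of
each $U_s^W$, where no $U$-vote in $P$ ranks $a$ first. Suppose that the
residue $y$ wins. Let $z$ be a residue such that no $A$-vote starts in
$(z,y]$, and $U_z^W$ ranks $y$ above $a$. Add copies of $U_z^W$ until there
are $M+k-1$, and then delete all $U$-votes that rank $a$ above $z$. Then $a$
does not win the resulting profile.
\end{proposition}
\myproof
The arc $[z,y]$ is a top segment of $U_z^W$. So after the additions, the
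winner is some $y'\in[z,y]$. Suppose $y'\ne z$. No $A$-vote starts in
$(z,y']$, so every $A$-vote ranks $z$ above $y'$. By $(*)$, the $A$-votes
separate $y'$ from $z$ and from $a$. Deleting them leaves a profile that
neither $z$ nor $a$ wins, contrary to Proposition~\ref{p:pile}.

Hence $z$ wins. In each $U$-vote that ranks $a$ above $z$, take the bottom
segment that begins at $z$. These segments are nested by $(*)$. So the votes
to be deleted separate $z$ from $a$.
\myqed

We now come to our first main result. The idea is that, if $a$ does not win,
we can clear away the $U$-votes until $a$ has a majority and still does not
win.

\begin{proposition}[Participation]\label{p:main}
For each $m\ge10$, there is a profile on which every admissible rule elects
a Condorcet loser. Hence no voting rule on $m\ge10$ candidates satisfies
participation, the majority criterion and the Condorcet loser criterion.
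\end{proposition}
\myproof
Let $T=(k-1)^2$. For each $s\in\Z_k$, take the following votes:
\begin{align*}
11T:\quad& a\succ s\succ s+1\succ\ldots\succ s-1\\
20T:\quad& s\succ s+1\succ\ldots\succ s-3\succ a\succ s-2\succ s-1
\end{align*}
These are $A_s$ and $U_s^{\Z_k}$. For every residue $y$, we have
$N(a,y)=(11k+40)T$ and $N(y,a)=(20k-40)T$. As $k\ge9$, candidate $a$ is a
Condorcet loser.

Suppose that $a$ does not win. We modify the profile in rounds. After $r$
rounds there is a set $W$ of $k-r$ residues such that:
\begin{enumerate}
\item the profile consists of $11T$ copies of $A_w$ for each $w\in W$, and
at most $20T+r(k-1)$ copies of each $U_s^W$;
\item no $U$-vote in the profile ranks $a$ first;
\item $a$ does not win.
\end{enumerate}
This holds for $r=0$ with $W=\Z_k$.

While $|W|\ge3$, we perform a round as follows. Let $y$ be the winner. Let
$z$ be the member of $W$ for which $(z,y]$ contains no member of $W$. In the
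rotation at $z$, the two lowest members of $W$ come after $y$. So $U_z^W$
ranks $y$ above $a$, and we can apply Proposition~\ref{p:step} with
$M=20T+r(k-1)$. We then delete the copies of $A_z$. They have bottom segment
$\Z_k$, so $a$ still does not win. Every surviving $U$-vote ranks $z$ above
$a$. Thus $z$ is not one of its two lowest members of $W$, and the vote
equals $U_s^{W\setminus\{z\}}$, where $s$ is its start. The three conditions
now hold for $W\setminus\{z\}$.

After $k-2$ rounds, $W$ has two members. Let $z$ be the residue removed
last, and write $W=\{p,q\}$ so that $z\in(p,q)$. Every surviving $U$-vote
ranks $z$ above both $p$ and $q$, so it starts in $(p,q)$. For $s\in(p,q)$,
the vote $U_s^W$ is
\[
s\succ\ldots\succ q-1\succ a\succ q\succ\ldots\succ s-1 .
\]
Let $y$ be the winner.

{\bf Case 1.} Suppose $y\in[q,p]$. The bottom segments $[q,s-1]$ show that
the $U$-votes separate $y$ from $a$. But all other votes rank $a$ first.
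This contradicts Proposition~\ref{p:moves}(b).

{\bf Case 2.} Suppose $y\in(p,q)$. No $A$-vote starts in $(p+1,y]$, and
$U_{p+1}^W$ ranks $y$ above $a$. We apply Proposition~\ref{p:step} with the
residue $p+1$ and $M=20T+(k-2)(k-1)$. This deletes every $U$-vote that does
not start at $p+1$, and $a$ does not win the result. However, that profile
has $20T+(k-1)^2=21T$ copies of $U_{p+1}^W$, and its other $22T$ votes rank
$a$ first. This contradicts the majority criterion.
\myqed

No profile in this argument, including those in the proof of
Proposition~\ref{p:pile}, has more than $32kT$ voters. With ten candidates,
the properties are therefore incompatible even on electorates of at most
18,432 voters. Propositions~\ref{p:possible}(a) and~\ref{p:main} together
answer our question about combinators.

\begin{proposition}
Let $m\ge10$, and let $\oplus$ be any combinator that inherits the majority
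and Condorcet loser criteria. Then $plurality\oplus Borda$ violates
participation, although both base rules satisfy it.
\end{proposition}

Table~\ref{t:summary} summarises the position.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & majority & Condorcet loser & participation\\
\hline
plurality & yes & no & yes\\
Borda & no & yes & yes\\
$plurality+Borda$ & yes & yes & no\\
any rule with both criteria & yes & yes & no\\
\hline
\end{tabular}
\caption{Properties of voting rules with 10 or more candidates}
\label{t:summary}
\end{table}

\section{APPROXIMATION}

With ten candidates, the Condorcet loser in our profile loses each pairwise
election only narrowly, in the ratio 139 to 140. We might hope for an
admissible rule that at least avoids candidates who lose every pairwise
election heavily. Define the \emph{support} of $x$ to be
$\max_{y\ne x}N(x,y)/n$. The Condorcet loser criterion asks for a winner
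with support at least $1/2$. The plurality winner has support at least
$1/m$. We show that no admissible rule guarantees $25/m$.

The last proof discards almost all of the votes that rank $a$ first, so it
needs many of them. We now use a construction in which none is discarded.

Let $L\ge5$. Besides $a$, there is a candidate $t_i$ and a non-empty group
of candidates $F_i$ for each $i\in\Z_L$. We write $G_i=\{t_i\}\cup F_i$. A
vote of \emph{type $i$} has the form
\[
t_i\succ F_i\succ t_{i+1}\succ F_{i+1}\succ\ldots\succ t_{i-2}\succ
F_{i-2}\succ t_{i-1}\succ a\succ F_{i-1}.
\]
For $z\in F_i$, a \emph{$z$-vote} has the form
\[
z\succ t_{i+1}\succ F_{i+1}\succ\ldots\succ t_{i-2}\succ F_{i-2}\succ
t_{i-1}\succ F_i\setminus\{z\}\succ a\succ F_{i-1}\succ t_i .
\]
The order within each displayed set is arbitrary, and may differ from vote
to vote.

Fix $j$, and let $B_j(v)$ be the set of candidates below $t_j$ in the vote
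$v$. For $1\le d\le L$, put
$D_d=\{a\}\cup F_j\cup G_{j+1}\cup\ldots\cup G_{j+d-1}$. Then
\begin{equation}\label{e:below}
B_j(v)=
\begin{cases}
D_d & \text{if $v$ has type $j+d$, with } 1\le d\le L,\\
D_{d+1}\setminus\{z\} & \text{if $v$ is a $z$-vote, with }
   z\in F_{j+d},\ 1\le d<L,\\
\emptyset & \text{if $v$ is a $z$-vote, with } z\in F_j.
\end{cases}
\end{equation}
The set in the second line lies between $D_d$ and $D_{d+1}$. So the sets
$B_j(v)$ are nested, provided that $z$-votes occur for at most one $z$ in
each group. The sets $B_j(v)\cup\{t_j\}$ are then nested bottom segments as
well.

The next result plays the role of Proposition~\ref{p:pile}. It tolerates a
few arbitrary votes.

\begin{proposition}\label{p:robust}
Let $M\ge0$, $b\ge1$ and $K\ge M+Lb$ be integers, and let $z\in F_{j-1}$ and
$y\in F_j$ for some $j$. Suppose that a profile consists of at most $M$
votes of each type, at most $K$ $y$-votes, exactly $K+2b$ $z$-votes, and
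fewer than $b$ arbitrary extra votes. Then the winner is $z$ or $a$.
\end{proposition}
\myproof
We may assume $z\in F_0=F_L$ and $y\in F_1$. Suppose that the winner $x$
lies in $G_i\setminus\{z\}$, where $1\le i\le L$. We add votes to move the
winner to $G_{i-1}$, then to $G_{i-2}$, and so on until it is $t_1$. As long
as $i\ge2$, we maintain that there are at most $M+(L-i)b$ votes of type $i$,
and at most $M$ votes of each of the types $1,\ldots,i-1$. In each case
below we \emph{set aside} the extra votes and two blocks of other votes, and
apply Proposition~\ref{p:moves}(b) to the rest.

{\bf Case 1.} Suppose $i\ge3$. Add votes of type $i-1$ until there are
$M+(L-i+1)b$. If $x\in F_i$, put $x$ first within $F_i$ in the added votes.
The new winner $x'$ lies in $G_{i-1}\cup\{t_i,x\}$, and so is not $z$.
Suppose $x'\in G_i$. Set aside the votes of types $i-1$ and $i$. By
(\ref{e:below}), $B_{i-1}(v)$ contains $x'$ for every remaining vote $v$. So
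these votes separate $x'$ from $t_{i-1}$. But $t_{i-1}$ is the majority
winner of the votes set aside. Hence $x'\in G_{i-1}$, and we continue with
$i-1$.

{\bf Case 2.} Suppose $i=2$. Add $y$-votes until there are $K$. The new
winner lies in $\{y\}\cup G_2$. Set aside the $y$-votes and the votes of
type 2. As $K\ge M+Lb$, the majority winner of the votes set aside is $y$.
For every remaining vote $v$, the segment $B_2(v)\cup\{t_2\}$ contains $G_2$
but not $y$. Hence no member of $G_2$ wins. The winner is $y$, and we go to
Case 3.

{\bf Case 3.} Suppose the winner lies in $F_1$. Add votes of type 1 until
there are $K+b$. The new winner lies in $G_1$. Set aside the votes of type 1
and the $y$-votes. The majority winner of the votes set aside is $t_1$. For
every remaining vote $v$, the segment $B_1(v)$ contains $F_1$. Hence no
member of $F_1$ wins. The winner is $t_1$, and we go to Case 4.

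{\bf Case 4.} Suppose $t_1$ wins. There are at most $K+b$ votes of type 1.
Set aside these and the $z$-votes. The majority winner of the votes set
aside is $z$. For every remaining vote $v$, the segment $B_1(v)\cup\{t_1\}$
does not contain $z$. So these votes separate $t_1$ from $z$, which is a
contradiction.
\myqed

\begin{proposition}[Approximation]\label{p:approx}
For each $m>25$, there is a profile on which every admissible rule elects a
candidate with support less than $25/m$.
\end{proposition}
\myproof
Let $L=\lfloor(m-1)/5\rfloor$, $M=2L^2$ and $b=2L+5$. Besides $a$ and the
$t_i$, we have \emph{marked} candidates $c_p$ for $p\in\Z_{4L}$, with $c_p$
in the group $F_{p\bmod L}$. Any candidates left over go into $F_0$. We call
these and the $t_i$ \emph{unmarked}. Let $C_p$ be the vote
\[
a\succ c_p\succ c_{p+1}\succ\ldots\succ c_{p-1}\succ
\text{the unmarked candidates in a fixed order}.
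\]
The profile has $b-1$ copies of each $C_p$, and $M$ votes of each type.
There are $8L^2+16L$ $C$-votes. Each rival of $a$ is below $a$ in these
votes and in the votes of at most one type. The support of $a$ is therefore
\[
\frac{8L^2+16L+2L^2}{8L^2+16L+2L^3}=\frac{5L+8}{L^2+4L+8}
<\frac{5}{L+1}\le\frac{25}{m}.
\]

To show that $a$ wins, we use the following fact.
\begin{quote}
$(**)$ Take a profile as in Proposition~\ref{p:robust} with $z=c_{p-1}$, but
with all our $C$-votes in place of the extra votes. Then the winner is
neither $c_p$ nor unmarked.
\end{quote}
Indeed, in the votes $C_q$ with $q\neq p$, the sets of candidates below $z$
are nested. They contain $c_p$ and all unmarked candidates, but neither $z$
nor $a$. If $(**)$ failed, deleting these votes would give a winner other
than $z$ and $a$. Only the $b-1$ copies of $C_p$ would be left as extra
votes, so this would contradict Proposition~\ref{p:robust}.

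Suppose that $a$ does not win. We again proceed in rounds. At the start of a
round, the winner $x$ lies in some $G_i$. The profile consists of all the
$C$-votes, at most $M$ votes of each type, and at most $K$ $y$-votes for a
single $y\in F_i$. In the first round, $K=M+Lb$ and there are no $y$-votes.

If $x$ is marked, let $p$ be such that $x=c_p$. Otherwise, take any $p$ with
$c_p\in F_i$. Let $z=c_{p-1}$, which lies in $F_{i-1}$. A round has three
steps.
\begin{enumerate}
\item Add $K+2b$ $z$-votes, with $x$ first within $F_i$ if $x\in F_i$. The
winner is now $z$, $t_i$ or $x$. By $(**)$, it is $z$.
\item Delete the $y$-votes. They have the bottom segment
$F_{i-1}\cup\{t_i\}$, so the winner stays in this set. By $(**)$, it lies in
$F_{i-1}$.
\item Delete the votes of type $i$. They have the bottom segment $F_{i-1}$,
so the winner stays in $F_{i-1}$.
\end{enumerate}
The next round has $i-1$, $z$ and $K+2b$ in place of $i$, $y$ and $K$.

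After $L$ rounds, the votes of all $L$ types have been deleted, and $a$
still does not win. The profile consists of the $8L^2+16L$ $C$-votes and
$M+3Lb=8L^2+15L$ other votes. So $a$ is a majority winner, which is a
contradiction.
\myqed

The best support that an admissible rule can guarantee is thus
$\Theta(1/m)$. By contrast, Borda guarantees $1/2$ with participation alone,
and $plurality+Borda$ guarantees $1/2$ with the majority criterion alone.

Allowing tied winners offers no escape if both optimists and pessimists are
to be willing to vote \cite{bgp}. Suppose that a rule returns a non-empty
set of winners, and that a majority winner wins alone. Suppose also that
adding a vote lowers neither the best nor the worst winner in that vote.
Given any winner, adding a vote leaves some winner at least as high in it,
and deleting a vote leaves some winner at least as low in it. Our proofs use
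participation only in this way, so they apply if we follow one winner at
each step. Hence $a$ is the unique winner of the profiles in
Propositions~\ref{p:main} and~\ref{p:approx}.

\section{CONCLUSION}

We have shown a limit on what any method of combining voting rules can
achieve. With ten or more candidates, inheriting the majority criterion from
plurality and the Condorcet loser criterion from Borda forces the no-show
paradox. If we keep participation and the majority criterion, the support of
the winner can be as low as $O(1/m)$, and plurality is optimal up to a
constant factor. The three properties are compatible with three candidates.
We have not settled the cases of four to nine candidates, or found the best
constant in Proposition~\ref{p:approx}. It would also be interesting to know
whether the conflict remains when only a candidate with two thirds of the
first places is required to win.

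\end{document}
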